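\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal transportation with two limbs\\ on manifolds of arbitrary topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the pairs of closed manifolds on which a smooth cost can force optimal transportation to be unique and to take place on a graph and an antigraph.

Ahmad, Kim and McCann reached this conclusion, for every absolutely continuous source measure and every target measure, under a subtwist hypothesis which requires a closed source $X$ to be a sphere. They conjectured that on other manifolds the number of graphs and antigraphs, or {\em limbs}, would reflect the Morse structure of $X$. We show that the least number of limbs achievable by a smooth cost depends only on the dimensions of $X$ and of the target $Y$. It is one if $\dim Y<\dim X$ and two if $\dim Y=\dim X$, whatever the topology, while no finite number suffices if $\dim Y>\dim X$. When $\dim Y\ge \dim X+2$, uniqueness itself fails for every smooth cost.
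\end{abstract}

\section{Introduction}

A plan for shipping goods from finitely many sources to finitely many sinks is a non-negative matrix with prescribed row and column sums. It is extremal among such plans when its non-zero entries are the edges of a forest. Rooting each tree and sorting the edges by their distance from the root splits the plan into layers. These are functions, alternately from rows to columns and from columns to rows. Thus
$$
\begin{pmatrix} * & * & 0\\ * & 0 & * \end{pmatrix}
$$
has two layers: each row points to the first column, and each remaining column points to a row. Hestir and Williams \cite{HW} carried this picture over to measures, where the layers are called {\em limbs}. They showed that a measure living on a Borel system of limbs is determined by its marginals.

Limbs therefore offer a route to uniqueness in the Kantorovich problem
\begin{equation}\label{MK}
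\min_{\gamma\in\Gamma(\mu,\nu)}\int_{X\times Y}c(x,y)\,d\gamma(x,y),
\end{equation}
where $\Gamma(\mu,\nu)$ is the set of couplings of two Borel probability measures $\mu$ on $X$ and $\nu$ on $Y$. Take $X$ and $Y$ to be closed connected manifolds of dimensions $n,m\ge1$. Call $(\mu,\nu)$ {\em admissible} if $\mu$ is absolutely continuous; nothing is asked of $\nu$. The main theorem of Ahmad, Kim and McCann \cite[Theorem 4.1]{AKM}, which builds on \cite{GM,CMN}, concerns {\em subtwisted} costs. For these, the only critical points of $c(\cdot,y_1)-c(\cdot,y_2)$, $y_1\ne y_2$, are one global maximum and one global minimum. The theorem says that each admissible pair then has a unique minimizer, carried by two limbs.

This hypothesis restricts both manifolds. It makes $X$ a topological sphere. It also makes
$y\mapsto (d_xc(x_0,y),\,c(x_1,y)-c(x_0,y))$ injective for $x_0\neq x_1$, so that $Y$ embeds in $\R^{n+1}$. The paper \cite{AKM} ends by asking what happens on other manifolds, and conjectures that the Morse complexity of $X$ enters into the number of limbs required.

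The closest subsequent work is that of McCann and Rifford \cite[Proposition 2.6]{MR}. On any two closed manifolds they construct a smooth cost for which (\ref{MK}) has a unique solution, provided {\em neither} marginal charges a difference-of-convex hypersurface. Their cost collapses the skeleton of a triangulation of $Y$ to a point, so uniqueness is lost for general $\nu$. Their bound on the length of chains, which controls the number of limbs, grows with the number of simplices. Moameni and Rifford \cite{MoR} give further criteria for uniqueness and prove a density theorem among continuous costs. Subtwist has recently been applied to constrained problems by Moameni and Temgoua \cite{MT}.

Here we show that the full conclusion of the subtwist theorem --- uniqueness and two limbs, for every admissible pair --- holds for some $C^\infty$ cost on $X\times Y$ if and only if $m\le n$. More precisely, Theorem \ref{main} finds the least achievable number of limbs to be
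$$
1\ \mbox{ if } m<n,\qquad 2\ \mbox{ if } m=n,\qquad \infty\ \mbox{ if } m>n .
$$
Neither the topology of $X$ nor that of $Y$ plays any role.

The costs are first built on polyhedra, and are piecewise affine in $y$. To obtain two limbs, we must prevent a typical source from supplying two sinks which both have other suppliers. For our costs a sink can be shared in two ways: along a segment on which a convex potential is affine, or across a fold of the source. Sections 2 and 3 turn this alternative into a criterion for uniqueness, and Section 4 constructs costs which meet it. Section 5 passes from polyhedra to manifolds. Section 6, which can be read independently, contains the obstructions. The main theorem is assembled in Section 7.

\section{Hessians are rational along rulings}

We begin with a fact about convex functions. It will let us describe an unknown potential at many points using few parameters.

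By Alexandrov's theorem \cite[Theorem 14.25]{V}, a convex function $\phi:\R^n\to\R$ is {\em twice differentiable} at almost every $u$. This means it has a second order Taylor expansion there, and $\partial\phi(u+h)=\nabla\phi(u)+D^2\phi(u)h+o(h)$. Such a point has a {\em face} $F(u)=\{u'\mid\nabla\phi(u)\in\partial\phi(u')\}$, a closed convex set on which $\phi$ is affine. We call $u$ {\em ruled} if $F(u)\ne\{u\}$, in which case $D^2\phi(u)$ is singular. By a theorem of Larman \cite{L} (see also Caravenna and Daneri \cite{CD}), almost every ruled point lies in the relative interior of its face.

\begin{lemma}[Hessians are rational along rulings]\label{rational}
Let $E$ be a Borel set of ruled points with positive measure, and let $J\ge1$. Then $E$ contains a progression $u_j=u_0+j\alpha$, $1\le j\le J$, with $\alpha\ne0$, on which $\nabla\phi$ is constant and
$$
D^2\phi(u_j)=A(j)/b(j).
$$
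Here $A$ is a symmetric matrix of polynomials and $b$ is a polynomial, all of degree at most $n$, and each $b(j)\neq0$.
\end{lemma}

\begin{proof}
A subset of a line with positive length contains arbitrarily long arithmetic progressions, by the Lebesgue density theorem. It therefore suffices to find such a subset of $E$ on which $\nabla\phi$ is constant and $D^2\phi$ is a ratio of polynomials of degree at most $n$.

For almost every $u\in E$ there are $k\ge1$, a splitting $u=(t,\xi)\in\R^k\times\R^{n-k}$ of the coordinates, a $k$-simplex $T\ni t$ with rational vertices $t^0,\dots,t^k$, and an integer $R$, such that the part of $F(u)$ over $T$ is the graph of an affine map $T\to\{|\xi|<R\}$. There are countably many choices. Shrinking $E$, we may assume it is compact and that one choice serves all its points. If $k=n$ we restrict to a neighbourhood of a density point of $E$, on which $\phi$ is affine, and are done. So let $k<n$.

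Define finite convex functions on $\R^{n-k}$ by
$$
\psi_i(p)=\max_{|\xi|\le R}\ p\cdot\xi-\phi(t^i,\xi),\qquad \psi_t=\sum_{i=0}^k t_i\psi_i ,
$$
where $t_i$ are the barycentric coordinates of $t\in T$. Let $\Pi=\nabla_\xi\phi(E)$, a compact set. If $p=\nabla_\xi\phi(u)$ with $u\in E$, the maximum is attained only at the point for which $(t^i,\xi)\in F(u)$. Thus each $\psi_i$ is differentiable at $p$, and over $T$ the face $F(u)$ is the graph of $t\mapsto\xi(t,p):=\nabla\psi_t(p)$. In particular, on the slice $E_t=\{\xi\mid(t,\xi)\in E\}$ the map $p_t=\nabla_\xi\phi(t,\cdot)$ is injective, with inverse $\xi(t,\cdot)$.

Let $\zeta$ range over $0$ and the sums of two (possibly equal) coordinate vectors. Let $m^\zeta_t$ be the restriction to $\Pi$ of the Monge--Amp\`ere measure of $\psi_t(p)+\frac12(\zeta\cdot p)^2$. It is a polynomial in $t$ of degree at most $n-k$, whose coefficients are signed measures. Indeed, this is clear for smooth $\psi_i$, and Monge--Amp\`ere measures converge weakly under mollification \cite{RT}. Hence $m^\zeta_t=a^\zeta(t,\cdot)\,m$ for a single finite measure $m$, with $a^\zeta(t,p)$ polynomial in $t$. Put $b=a^0$.

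Since $p_t$ is monotone, $\xi\mapsto\xi+(\zeta\cdot p_t(\xi))\zeta$ is injective. It is differentiable relative to $E_t$ at every point, so the area formula gives
$$
m^\zeta_t[p_t(B)]=\int_B\big(1+D^2_{\xi\xi}\phi(t,\xi)[\zeta,\zeta]\big)\,d\xi
$$
for Borel $B\subset E_t$. Comparing with $\zeta=0$, we find a Borel set $E'$ of full measure in $E$ on which
\begin{equation}\label{ratio}
b(t,p)>0,\qquad 1+D^2_{\xi\xi}\phi(t,\xi)[\zeta,\zeta]=\frac{a^\zeta(t,p)}{b(t,p)},\qquad p=p_t(\xi).
\end{equation}
Moreover
$$
0<|E'|=\int_\Pi\int_T 1_{E'}(t,\xi(t,p))\,b(t,p)\,dt\,dm(p).
$$
So for some fixed $p$, the corresponding face meets $E'$ in a set of positive $k$-dimensional measure. Some line in that face then meets $E'$ in a set of positive length. There $\nabla\phi$ is constant, and polarizing (\ref{ratio}) gives the required form for $D^2_{\xi\xi}\phi$. The full Hessian is a fixed linear function of this block, because it annihilates the directions of the face.
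\end{proof}

\section{Polyhedral costs and numbered limb systems}

In this section we give a substitute for subtwist, adapted to costs which are piecewise affine in $y$. Recall from \cite{HW,AKM} that a {\em numbered limb system with at most $N$ limbs} is specified by partitions $X=I_1\cup I_3\cup\cdots$ and $Y=I_0\cup I_2\cup\cdots$ and, for $1\le k\le N$, a map from a subset of $I_k$ into $I_{k-1}$. The system is the union in $X\times Y$ of the graphs of these maps, which are its limbs. If the limbs are Borel, at most one $\gamma\in\Gamma(\mu,\nu)$ vanishes outside the system \cite[Theorem 3.2]{AKM}.

Fix a finite set $V$ with at least $n+2$ elements. Our target is the $n$-skeleton of a simplex,
$$
K=\Big\{y\in[0,1]^V\ \Big|\ \sum y_v=1,\ \mbox{at most $n+1$ of the $y_v$ are non-zero}\Big\}.
$$
Our source is a compact triangulated $n$-dimensional polyhedron $\Sigma$, equipped with $n$-dimensional measure. Its open $n$-simplices will be called {\em cells}, and derivatives on a cell are taken in affine coordinates. Consider
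\begin{equation}\label{cost}
c(x,y)=\sum_{v\in V}y_vf_v(x),
\end{equation}
where each $f_v$ is continuous on $\Sigma$ and smooth on the cells. For each closed $n$-simplex $\sigma$ of $K$, with vertices $v_0,\dots,v_n$, set $u^\sigma=(f_{v_i}-f_{v_0})_{i=1}^n$ and $y^\sigma=(y_{v_i})_{i=1}^n$. Then $c(\cdot,y)=f_{v_0}+y^\sigma\cdot u^\sigma$ for $y\in\sigma$.

\begin{definition}[Well folded cost]
The cost (\ref{cost}) is {\em well folded} if the following hold for every $\sigma$ and every cell $\tau$.
\begin{itemize}
\item[(A)] $u^\sigma$ maps $\tau$ diffeomorphically onto an open subset of $\R^n$.
\item[(B)] Let $x\in\tau$ and $x'\in\Sigma\setminus\{x\}$ satisfy $u^\sigma(x')=u^\sigma(x)$. Let $h=c(\cdot,\tilde y)-c(\cdot,y)$ with $y\in\sigma$ and $\tilde y\in K\setminus\{y\}$. If $dh(x)=0$ and $h(x')\ge h(x)$, then $D^2h(x)$ is positive definite.
\item[(C)] For some $J$, the system
\begin{equation}\label{res}
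\begin{gathered}
u^\sigma(x_j)=u_0+j\alpha,\qquad dh_j(x_j)=0,\\
\det\Big[D^2h_j+(Du^\sigma)^T\,\frac{A(j)}{b(j)}\,Du^\sigma\Big](x_j)=0
\end{gathered}
\qquad(1\le j\le J)
\end{equation}
has no solution. The unknowns are $(u_0,\alpha,A,b)$ as in Lemma \ref{rational}, $y\in\sigma$, distinct points $x_j\in\tau$, and $y_j\in K\setminus\{y\}$. Here $h_j=c(\cdot,y_j)-c(\cdot,y)$.
\end{itemize}
\end{definition}

Unlike subtwist, these conditions allow $h$ to have saddles and many local extrema.

\begin{theorem}[Well folded costs yield two limbs]\label{criterion}
Let $c$ be well folded, $\mu$ an absolutely continuous probability measure on $\Sigma$, and $\nu$ any Borel probability measure on $K$. Then (\ref{MK}) has a unique minimizer, which vanishes outside a numbered limb system with at most two Borel limbs. One limb suffices if $\nu$ is carried by the $(n-1)$-skeleton of $K$.
\end{theorem}

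\begin{proof}
Kantorovich duality \cite[Theorem 5.10]{V} provides a continuous function $r$ such that, with $q(x)=\min_{y\in K}c(x,y)-r(y)$, all minimizers vanish outside the compact set $Z=\{c=q+r\}$. Call $x$ and $y$ {\em partners} if $(x,y)\in Z$. We have $q=\min_\sigma q_\sigma$, where
$$
q_\sigma=f_{v_0}-\phi_\sigma\circ u^\sigma,\qquad \phi_\sigma(u)=\max_{y\in\sigma}\ r(y)-y^\sigma\cdot u .
$$
Each $\phi_\sigma$ is convex. If $y\in\sigma$ is a partner of $x$, then $q(x)=q_\sigma(x)$ and $-y^\sigma\in\partial\phi_\sigma(u^\sigma(x))$. Call $y$ {\em shared} if it has more than one partner. Call it {\em ruled} if, for some $\sigma\ni y$, the vector $-y^\sigma$ is a subgradient of $\phi_\sigma$ at more than one point. Both properties define $\sigma$-compact sets.

By (A), Alexandrov's theorem and the density theorem, there is a Borel set $\Sigma_0$ of full measure whose points $x$ have the following properties: $x$ lies in a cell, each $\phi_\sigma$ is twice differentiable at $u^\sigma(x)$, and any two of the $q_\sigma$ which agree at $x$ agree there to second order. For a partner $y\in\sigma$ of $x\in\Sigma_0$, the function $c(\cdot,y)-q$ is critical at $x$, with Hessian
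$$
H_y=(Du^\sigma)^T\,D^2\phi_\sigma\,Du^\sigma\ \ge0 .
$$
This matrix is singular if $y$ is ruled. For two partners $y,\tilde y$ of $x$, the difference $h=c(\cdot,\tilde y)-c(\cdot,y)$ satisfies
\begin{equation}\label{hess}
dh(x)=0,\qquad D^2h(x)=H_{\tilde y}-H_y .
\end{equation}

We claim that almost every $x$ has at most one ruled partner. If not, we can fix $\sigma$ and a set of positive measure in $\Sigma_0\cap\tau$ whose points have both a partner ruled through $\sigma$ and a different ruled partner. Apply Lemma \ref{rational} to $\phi_\sigma$ and the image of this set under $u^\sigma$. We obtain points $x_1,\dots,x_J$. Their partners in $\sigma$ all equal one point $y$, since $\nabla\phi_\sigma$ is constant on the progression. Their other ruled partners $y_j$ have $\det H_{y_j}=0$. By (\ref{hess}) this solves (\ref{res}), contradicting (C). We remove the exceptional null set from $\Sigma_0$.

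Now suppose $x\in\Sigma_0$ has two shared partners $y\ne\tilde y$. One of them, say $y\in\sigma$, is not ruled. Any other partner $x'$ of $y$ therefore has $u^\sigma(x')=u^\sigma(x)$. Also
$$
h(x')-h(x)=c(x',\tilde y)-r(\tilde y)-q(x')\ge0 .
$$
From (B) and (\ref{hess}) we get $H_{\tilde y}>H_y\ge0$. So $\tilde y$ is not ruled either, and the same argument gives $H_y>H_{\tilde y}$, which is absurd.

Let $I_0$ be the set of shared points, $I_1=\Sigma$, and $I_2=K\setminus I_0$. We have shown that $Z\cap(\Sigma_0\times I_0)$ is the graph of a map from part of $I_1$ to $I_0$. By definition, $Z\cap(\Sigma\times I_2)$ is the graph of a map from part of $I_2$ to $I_1$. These two Borel limbs carry every minimizer, and uniqueness follows.

Finally, suppose $y\in\sigma$ has a partner and $y_v=0$ for some vertex $v$ of $\sigma$. Then $y$ continues to attain the maximum defining $\phi_\sigma(u)$ when $u$ moves along a ray: increase $u_i$ if $v=v_i$ with $i\ge1$, and decrease all coordinates equally if $v=v_0$. So every partner in the $(n-1)$-skeleton is ruled, and each $x\in\Sigma_0$ has at most one of them.
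\end{proof}

\section{Creased spheres carry well folded costs}

Condition (B) is the delicate one, because $x'$ may be arbitrarily close to $x$. Our model is the map $g(x)=x\otimes x$ on the round sphere. Its first order Taylor remainder along a chord of direction $e$ is a positive multiple of $e\otimes e$. That remainder is only quadratic in the length of the chord, so Lipschitz perturbations destroy it. We crease the sphere to make it linear, for finitely many directions at once. The method is to correct $|x|^2$ near each subspace of an arrangement, on widely separated scales. It is akin to the constructions of Graf \cite{G} and Yafaev \cite{Y} in many-body scattering.

Let $\Sym$ denote the symmetric $(n+1)\times(n+1)$ matrices, with the Euclidean inner product.

\begin{lemma}[Creased spheres]\label{crease}
Let $\cN$ be a finite set of unit vectors spanning $\R^{n+1}$. For $e\in\cN$, let $C_e\subset\Sym\setminus\{0\}$ be an open cone containing $e\otimes e$. There exist $0<\delta\le1$, a triangulated polyhedron $\Sigma\subset\R^{n+1}$ which each ray from the origin crosses once and transversally, and a map $g:\Sigma\to\Sym$ affine on each simplex, with the following properties.

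The outer unit normal $N_\Delta$ of each $n$-simplex $\Delta$ satisfies $N_\Delta\cdot e\neq0$ for all $e\in\cN$. The derivative of $g|_\Delta$ extends to a linear map $D_\Delta:\R^{n+1}\to\Sym$ such that, whenever $x\in\Delta$, $x'\in\Sigma\setminus\{x\}$ and the direction of $x'-x$ is within $\delta$ of $\pm e$, the remainder $G=g(x')-g(x)-D_\Delta(x'-x)$ satisfies
\begin{equation}\label{gap}
G\in C_e,\qquad |G|\ge\delta|x'-x|,\qquad\mbox{and}\quad N_\Delta\cdot(x-x')\ge\delta|x'-x| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ such that each $C_e$ contains the ball of radius $2\epsilon$ about $e\otimes e$. The letters $E,E',W$ denote subspaces spanned by subsets of $\cN$, and $x_E$ is the orthogonal projection of $x$ onto $E$. The word {\em piecewise} refers to the chambers of some finite arrangement of affine hyperplanes. Piecewise smooth functions are continuous, and smooth on each closed chamber.

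Consider triples $(P,g,S)$ on $E$, where $P:E\to\R$ and $g:E\to\Sym$ are piecewise smooth, and $S:E\to\Sym$ is piecewise constant with $|S|\le\epsilon$. Write $D=dg-S\,dP$. The triple is {\em good} on $U\subset E$ if for some $\delta>0$, all $e\in\cN\cap E$, and almost all $x\in U$,
\begin{gather}
\mathrm{sgn}(e\cdot x)\,\partial_eP(x)\ge\delta,\label{G1}\\
\mathrm{dist}\big(g(x')-g(x)-D(x)(x'-x),\ \Sym\setminus C_e\big)\ge\delta|x'-x|,\label{G2}
\end{gather}
the latter for every $x'\in x+\R e$ with $P(x')=P(x)$.

Suppose a triple is good on $U=\{P>a\}$. Along each line parallel to $e$, once $P$ exceeds $a$ it increases at rate at least $\delta$ as we move away from $e^\perp$. This has the following consequence.
\begin{itemize}
\item[($*$)] If $x\neq\tilde x$ lie in $U$ on such a line and $|P(\tilde x)-P(x)|\le\eta|\tilde x-x|$ with $\eta<\delta$, then the line contains a point $x'$ with $P(x')=P(x)$ and $|x'-\tilde x|\le(\eta/\delta)|\tilde x-x|$.
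\end{itemize}
Indeed, $x$ and $\tilde x$ must lie on opposite sides of $e^\perp$, and $P\le P(x)$ where the line meets $e^\perp$.

By induction on $\dim E$, we construct compactly supported piecewise smooth functions $p_E,\gamma_E$ on $E$, and a map $S_E$, such that
$$
P_E(x)=|x|^2+\sum_{E'\subset E}p_{E'}(x_{E'}),\qquad g_E(x)=x\otimes x+\sum_{E'\subset E}\gamma_{E'}(x_{E'})
$$
and $S_E$ form a triple which is good on all of $E$. For $E=\{0\}$ take everything to vanish. Given $E\neq\{0\}$, let $P^\circ$ and $g^\circ$ be these sums without the term $E'=E$. Let $L$ bound the supremum and Lipschitz norms of $P^\circ-|x|^2$ and $g^\circ-x\otimes x$.

{\em Step 1: far from the origin.} Choose $1=R_0\ll R_1\ll\dots\ll R_{\#\cN+1}$, each sufficiently large in terms of the previous ones and the functions already built. For $x\in E$, take the least $j$ such that none of the numbers $|e\cdot x|$, $e\in\cN\cap E$, lies in $(R_j,R_{j+1}]$. Let $W$ be the span of those $e\in\cN\cap E$ with $|e\cdot x|\le R_j$. Then $|x_W|\le CR_j$ with $C$ depending only on $\cN$, so $W\ne E$ outside a ball. Set $S(x)=S_W(x_W)$ if $W\neq E$, and $S(x)=0$ otherwise. This is piecewise constant.

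We check that $(P^\circ,g^\circ,S)$ is good outside that ball. If $x'=x+se\neq x$ has $P^\circ(x')=P^\circ(x)$, then
\begin{equation}\label{chord}
|s+2e\cdot x|\le L .
\end{equation}
Suppose first that $e\in W$. Each $E'\subset E$ not contained in $W$ has $|x_{E'}|>R_{j+1}$. Its terms therefore vanish on the ball of radius $R_{j+1}/2$ about $x$, which contains $x'$ by (\ref{chord}). On this ball, $P^\circ(z)-P_W(z_W)=|z-z_W|^2$ is constant in the directions of $W$, while $g^\circ(z)-g_W(z_W)=z\otimes z-z_W\otimes z_W$ is affine in those directions. Thus (\ref{G1}) and (\ref{G2}) are inherited from $W$.

If $e\notin W$, then $|e\cdot x|>R_1$ and $\partial_eP^\circ(x)=2e\cdot x+O(L)=-s+O(L)$. The remainder in (\ref{G2}) equals $s^2(e\otimes e-S(x))+O(L|s|)$. Its distance from the complement of $C_e$ is at least $\epsilon s^2-O(L|s|)$. Both inequalities follow for large $R_1$.

{\em Step 2: making a level set polyhedral.} Take $\rho$ so large that on $\{P^\circ>\rho-2\}$ the triple is good and $x\cdot\nabla P^\circ\ge|x|^2\ge1$. Take a cube containing $\{P^\circ\le\rho+2\}$. On any larger cube, a piecewise smooth function is the limit in Lipschitz norm of its affine interpolants on fine subdivisions \cite{W,Mu}. Multiplying the errors by a fixed cutoff, we obtain $P,g$ which are piecewise affine on the first cube. They differ from $P^\circ,g^\circ$ by piecewise smooth functions with fixed compact support, whose supremum and Lipschitz norms are at most $\eta$.

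For small $\eta$, the triple $(P,g,S)$ is good on $\{P>\rho-1\}$. Inequality (\ref{G1}) is clear. For (\ref{G2}), nothing has changed when $|x|$ is large, since then both ends of the chord are far away. When $x$ is in a bounded set, ($*$) shows that a chord $[x,\tilde x]$ for $P$ is within $O(\eta)|\tilde x-x|$ of a chord $[x,x']$ for $P^\circ$. The two remainders then differ by $O(\eta)|\tilde x-x|$.

The level set $\Sigma_E=\{P=\rho\}$ is a polyhedron which each ray crosses once, transversally. Varying $\rho$ slightly, we may assume that almost every point of $\Sigma_E$ avoids the hyperplanes of the arrangements and satisfies (\ref{G1}) and (\ref{G2}). Triangulate $\Sigma_E$ so that $dP$, $dg$ and $S$ are constant on the interior of each top simplex $\Delta$. Let $D_\Delta$ be the value of $D$ there. It extends the derivative of $g|_\Delta$, so $g(x)-D_\Delta x$ is constant on $\Delta$.

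{\em Step 3: coning off.} Keep $(P,g,S)$ outside $\Sigma_E$. For $x\in\Delta$ and $0\le t<1$, put
$$
P_E(tx)=\rho-M(1-t),\quad g_E(tx)=t\,g(x),\quad S_E(tx)=\frac{g(x)-D_\Delta x}{M},
$$
with $M$ so large that $|S_E|\le\epsilon$. Then $dP_E(tx)$ is a positive multiple of $dP(x)$, which gives (\ref{G1}). Also $dg_E-S_E\,dP_E=D_\Delta$ at $tx$, as one sees by testing on $x$ and on vectors tangent to $\Delta$. The new level sets are the dilates $t\Sigma_E$, and both sides of (\ref{G2}) scale by $t$. The triple is therefore good on $E$. Setting $p_E=P_E-P^\circ$ and $\gamma_E=g_E-g^\circ$ completes the induction.

Finally, take $E=\R^{n+1}$ and $\Sigma=\Sigma_E$. By (\ref{G1}), $N_\Delta\cdot e$ is non-zero and has the sign of $e\cdot x$ inside $\Delta$. Chords parallel to $e$ cross $e^\perp$. So for almost every $x\in\Delta$ they satisfy $N_\Delta\cdot(x-x')=|N_\Delta\cdot e|\,|x'-x|$, as well as (\ref{G2}). Now let $\tilde x\in\Sigma$ be such that the direction of $\tilde x-x$ is within $\eta$ of $\pm e$. Projecting $\tilde x$ onto $x+\R e$ and using ($*$), we find an exact chord with $|x'-\tilde x|=O(\eta)|\tilde x-x|$. For small $\eta$, both estimates therefore hold for $\tilde x$ with smaller constants. They extend to all $x\in\Delta$ by continuity. Since $0\notin C_e$, they imply (\ref{gap}).
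\end{proof}

\begin{theorem}[Existence of well folded costs]\label{exist}
For every $n\ge1$ and $V$ as above, there is a well folded cost on $\Sigma\times K$, where $\Sigma\subset\R^{n+1}$ is a triangulated polyhedron which each ray from the origin crosses once and transversally. Each $f_v$ is a smooth function of the barycentric coordinates of $\Sigma$.
\end{theorem}

\begin{proof}
Choose points $w_v\in\R^{n+1}$, $v\in V$, any $n+2$ of which are affinely independent. For each $\sigma$ there are a unit vector $e_\sigma$ and a number $\beta_\sigma$ such that $e_\sigma\cdot w_v=\beta_\sigma$ exactly when $v$ is a vertex of $\sigma$. The vectors $e_\sigma$ span $\R^{n+1}$.

Let $y\in\sigma$ and $\tilde y\in K\setminus\{y\}$. Put
$$
z=\frac{\tilde y-y}{|\tilde y-y|},\qquad w=\sum z_vw_v,\qquad Q=\sum z_v\,w_v\otimes w_v .
$$
Since $\sum z_v=0$,
$$
\langle Q,e_\sigma\otimes e_\sigma\rangle=\sum_{v\notin\sigma}z_v(e_\sigma\cdot w_v-\beta_\sigma)^2+2\beta_\sigma\,e_\sigma\cdot w .
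$$
Here $z_v\ge0$ for $v\notin\sigma$, and affine independence gives $1\le C(|w|+\sum_{v\notin\sigma}z_v)$. Hence there are constants $\kappa,C>0$ and narrow open cones $C_{e_\sigma}\ni e_\sigma\otimes e_\sigma$, independent of $y$ and $\tilde y$, such that
\begin{equation}\label{variance}
\langle Q,G\rangle\ge(\kappa-C|w|)\,|G|\qquad\mbox{for all } G\in C_{e_\sigma}.
\end{equation}
Apply Lemma \ref{crease} to these directions and cones.

Subdivide each $n$-simplex $\Delta$ of $\Sigma$ by coning from its barycentre, and use this finer triangulation to define the cells. Let $d_\Delta$ be the barycentric coordinate of the new vertex. For each cell $\tau$, let $\omega_\tau$ be the product of the barycentric coordinates of its $n+1$ vertices. Then $d_\Delta$ vanishes off the interior of $\Delta$, $\omega_\tau$ vanishes off $\tau$, and $0<\omega_\tau\le d_\Delta$ on $\tau\subset\Delta$. Choose $R$ so that $B(x)=R-|x|^2\ge1$ on $\Sigma$. Define
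\begin{align*}
f_v(x)&=w_v\cdot x-\varepsilon\langle g(x),w_v\otimes w_v\rangle+k_v(x),\\
k_v&=-\theta\sum_\Delta s_{\Delta,v}\frac{d_\Delta^2}{B}+\pi_v\sum_\tau\omega_\tau^4,\\
s_{\Delta,v}&=w_v\cdot N_\Delta-\varepsilon\langle D_\Delta N_\Delta,w_v\otimes w_v\rangle .
\end{align*}
The $\pi_v$ are polynomials in $x$ of degree at most $3J$, with $J=J(n)$ specified below. We choose $\varepsilon>0$ small, then $\theta>0$ small, then $\pi=(\pi_v)$ small. In particular we make each $k_v$ Lipschitz with constant at most $\varepsilon^2$ for the Euclidean distance, which on $\Sigma$ is comparable to the intrinsic one. The constants $C$ below do not depend on these choices. Since $x$ and $g$ are linear in the barycentric coordinates, the last assertion of the theorem is clear.

{\em Condition (A).} The map $u^\sigma$ differs by $O(\varepsilon)$ in Lipschitz norm from a linear map with kernel $\R e_\sigma$. This kernel is transversal to every cell, and cells are convex. So (A) holds for small $\varepsilon$.

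{\em Condition (B).} For the same reason, $u^\sigma(x')=u^\sigma(x)$ forces the direction of $x'-x$ to be within $\delta$ of $\pm e_\sigma$. Thus (\ref{gap}) applies, with $\Delta\supset\tau$. After rescaling, $h=\sum z_vf_v$. Consider the linear form $\Lambda(\xi)=w\cdot\xi-\varepsilon\langle D_\Delta\xi,Q\rangle$ and its normal component $s=\Lambda(N_\Delta)=\sum z_vs_{\Delta,v}$. Since $dh(x)=0$, the tangential part of $\Lambda$ is $O(\varepsilon^2)$. In particular $|w|\le|s|+C\varepsilon$. Write $\ell=|x'-x|$ and $\lambda=N_\Delta\cdot(x-x')/\ell\in[\delta,1]$. Using (\ref{variance}) and $\delta\ell\le|G|\le C\ell$, we find
\begin{align*}
0\le\frac{h(x')-h(x)}{\ell}&=-s\lambda-\varepsilon\frac{\langle Q,G\rangle}{\ell}+O(\varepsilon^2)\\
&\le-s\lambda+C\varepsilon|s|-\varepsilon\delta\kappa+C\varepsilon^2 .
\end{align*}
For small $\varepsilon$ this gives $-s\lambda+\delta|s|\ge\varepsilon\delta\kappa/2$, whence $s\le-\varepsilon\delta\kappa/4$.

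On $\tau$ the functions $g$ and $d=d_\Delta$ are affine, and
$$
D^2(d^2/B)[\xi,\xi]=\frac2B\Big(\partial_\xi d-\frac dB\,\partial_\xi B\Big)^2+\frac{2d^2}{B^2}|\xi|^2 .
$$
The Hessian of $\pi_v\omega_\tau^4$ is $O(|\pi|d^2)$. Therefore
$$
D^2h(x)\ge\Big(\frac{\theta\varepsilon\delta\kappa}{2R^2}-C|\pi|\Big)\,d(x)^2\,I,
$$
which is positive definite for all sufficiently small $\pi$.

{\em Condition (C).} Fix $\sigma$ and $\tau$. The $f_v$ are rational on $\tau$, so (\ref{res}) defines a semialgebraic set of pairs consisting of $\pi$ and the unknowns. The unknowns $(y,u_0,\alpha,A,b)$ range over a set whose dimension $d_0$ depends only on $n$. The $(x_j,y_j)$ add $2nJ$ dimensions. Take $J=d_0+1$.

Fix the unknowns. By Hermite interpolation and $\omega_\tau(x_j)>0$, the affine map sending $\pi$ to the $2$-jets of all the $f_v$ at $x_1,\dots,x_J$ is onto. At each $x_j$, the system imposes $n$ independent conditions on the values. It imposes $n$ more on the gradients, because $y_j\ne y$. For any values and gradients, it also imposes a non-trivial polynomial equation on the Hessians. So the corresponding $\pi$ form a set of codimension at least $(2n+1)J$.

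By the fibre dimension formula for semialgebraic sets \cite{BCR}, the $\pi$ for which (\ref{res}) has any solution form a set of codimension at least $J-d_0=1$. There are finitely many $\sigma$ and $\tau$, so arbitrarily small $\pi$ satisfy (C).
\end{proof}

\section{Manifolds map smoothly into polyhedra}

Since $\nu$ is arbitrary, no two points of $Y$ may be identified in passing to a polyhedron. The next lemma provides a map which is both injective and smooth. Recall that each closed manifold has a smooth triangulation \cite{W,Mu}. This is a homeomorphism with a finite complex in which every closed simplex is smoothly embedded. We realize the complex in $\R^V$, where $V$ is its vertex set.

\begin{lemma}[Smooth barycentric coordinates]\label{smooth}
Let $M$ be a smoothly triangulated closed manifold. There is a $C^\infty$ injection $M\to\R^V$ which sends each open simplex of $M$, by a local diffeomorphism, into the corresponding open simplex of the complex.
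\end{lemma}

\begin{proof}
Let $\lambda_v:M\to[0,1]$ be the barycentric coordinates. For $\xi$ tangent to an open simplex $\tau$, put $\|\xi\|=\max_{v\in\tau}|d\log\lambda_v(\xi)|$. We first find smooth functions $\ell_v$ on $\{\lambda_v>0\}$ with
\begin{equation}\label{approx}
|\ell_v-\log\lambda_v|\le1,\qquad|d(\ell_v-\log\lambda_v)(\xi)|\le\|\xi\|/4 .
\end{equation}
By a locally finite partition of unity, it suffices to treat a continuous function $f$ which is compactly supported in a chart and smooth on closed simplices. We must show that its mollifications $f_k$ satisfy $d(f_k-f)(\xi)\to0$ uniformly on $\|\xi\|\le1$.

Consider such vectors $\xi_k$, tangent to a fixed $\tau$ at points $y_k$. They are bounded, so we may assume $(y_k,\xi_k)\to(y,\xi)$. Since $|d\lambda_v(\xi_k)|\le\lambda_v(y_k)$, the limit $\xi$ is tangent to the open simplex containing $y$. All the smooth pieces of $f$ which meet at $y$ have the same derivative along $\xi$. Both $df(\xi_k)$ and the average $df_k(\xi_k)$ converge to this derivative, as required.

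Let $a_v=e^{\ell_v}$, extended continuously by zero. The functions $(\log\lambda_v)_{v\in\tau}$, taken modulo constants, identify $\tau$ with a vector space. Norm this space by the oscillation $\max_v-\min_v$. This norm dominates $\|\xi\|$, because $\sum\lambda_v\,d\log\lambda_v=0$. By (\ref{approx}), the map $(\ell_v)_{v\in\tau}$ modulo constants differs from the identity by a map with Lipschitz constant $1/2$. So it is injective and a local diffeomorphism.

Let $\chi_j(s)=s\exp(-1/(s-1/j))$ for $s>1/j$, and $\chi_j(s)=0$ otherwise. Each $\chi_j(t\,a_v(y))$ is smooth on $(0,\infty)\times M$. If $\epsilon_j>0$ decreases fast enough, then $\chi=\sum\epsilon_j\chi_j$ is smooth, and so is $\chi(t\,a_v(y))$. The function $\chi$ is an increasing diffeomorphism of $(0,\infty)$. The equation $\sum_v\chi(t\,a_v(y))=1$ therefore defines a smooth function $t(y)>0$. The required map is $y\mapsto\big(\chi(t(y)a_v(y))\big)_{v\in V}$. Its non-zero entries identify $\tau$, and applying $\log\chi^{-1}$ to them recovers $(\ell_v)_{v\in\tau}$ modulo constants.
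\end{proof}

On the source we are free to collapse a null set. This idea is due to McCann and Rifford \cite[Lemma 2.5]{MR}, who collapse each simplex onto its own sphere. We need only one sphere.

\begin{lemma}[Collapse onto a sphere]\label{collapse}
A closed connected $n$-manifold $X$ admits a smooth map to $S^n$ which takes an open set of full measure diffeomorphically onto the complement of a point.
\end{lemma}

\begin{proof}
The complement $U$ of the cut locus of a point is open and has full measure. It is diffeomorphic to a star-shaped open set, so there is a diffeomorphism $\Theta:U\to\R^n$. The maps $\chi_j(1/|\Theta|)\,\Theta/|\Theta|$, extended by zero, are smooth on $X\setminus\Theta^{-1}(0)$. Choose $\chi$ as above so that $\chi(1/|\Theta|)\,\Theta/|\Theta|$ is smooth there too. Modify $\chi$ away from $0$, keeping $\chi'>0$, so that $\chi(s)=s$ for large $s$. Near $\Theta^{-1}(0)$ the map is then $\Theta/|\Theta|^2$, which is smooth into $S^n=\R^n\cup\{\infty\}$.
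\end{proof}

\section{Dimensional obstructions}

We turn to the limitations shared by all smooth costs. No non-degeneracy is assumed. Our optimal measures will be recognized by the usual test: if $c\ge q+r$ on a product set, with $q$ and $r$ bounded and Borel, then any probability measure on the {\em contact set} $\{c=q+r\}$ is optimal between its marginals.

Non-uniqueness will come from the following lemma. Its proof is the classical count showing that two differential operators have a common multiple; compare \cite{O} and \cite[\S2.3.8]{Gr}.

\begin{lemma}[Densities invisible to two projections]\label{ore}
Let $T_1,T_2$ be smooth maps from a $d$-manifold $H$ to manifolds of dimension less than $d$. Then some smooth, compactly supported, signed density $\beta\ne0$ on $H$ has $(T_1)_\#\beta=0$ and $(T_2)_\#\beta=0$.
\end{lemma}

\begin{proof}
In a chart where both ranks are constant, choose nowhere vanishing vector fields $V_i$ with $dT_i(V_i)=0$. We seek differential operators $A_i$ of order at most $d$ with $A_1V_1=A_2V_2$. At each point this is a homogeneous linear system of $\binom{2d+1}{d}$ equations for $2\binom{2d}{d}$ coefficients, so there are more unknowns than equations. It has a smooth non-zero solution on an open set where its rank is constant. The operator $L=A_1V_1=A_2V_2$ is non-zero, since principal symbols multiply. Take $\beta=L^*\chi\neq0$ for a suitable test function $\chi$. Then $\int(\psi\circ T_i)\beta=\int\chi\,A_iV_i(\psi\circ T_i)=0$ for all smooth $\psi$.
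\end{proof}

\begin{theorem}[Lower bounds on the number of limbs]\label{lower}
Let $X$ and $Y$ be closed manifolds of dimensions $1\le n\le m$. Suppose $c\in C^\infty(X\times Y)$ gives (\ref{MK}) a unique minimizer for each admissible pair. Then $m\le n+1$. If $m=n$, one of these minimizers is not carried by a graph over $X$. If $m=n+1$, then for each $N$ one of them is carried by no numbered limb system with fewer than $N$ limbs.
\end{theorem}

\begin{proof}
We work in a chart of $X$. First note that
\begin{equation}\label{sep}
c(\cdot,\tilde y)-c(\cdot,y)\ \mbox{ is constant on no ball, if } \tilde y\ne y .
\end{equation}
Otherwise all couplings of a density on that ball with $(\delta_y+\delta_{\tilde y})/2$ would have the same cost.

{\em Step 1: $c_{xy}$ has rank $n$ somewhere.} Suppose its maximal rank is $k<n$. Near a point where this is attained, take coordinates $x=(x',x'')$ and $y=(y',y'')$ centred at that point, with $x',y'\in\R^k$ and $c_{x'y'}$ invertible. For small $y$ let
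$$
r(y)=\min_{x'\ \rm small}\ c((x',0),y)-c((x',0),0)+|x'|^2/2 .
$$
The minimum is attained at a smooth point $T(y)$, and $Dr(y)=c_y((T(y),0),y)$. At the origin $DT=-c_{x'y}$, so $(c-r)_{y'y'}=c_{y'x'}c_{x'y'}>0$.

For small $(x,y'')$, the function $c-r$ thus has a unique local minimizer $y'=y'(x,y'')$, which is smooth. There $c_{y'}(x,y)=c_{y'}((T(y),0),y)$. Since the rank is constant, $c_{y''}(\cdot,y)$ is locally a function of $c_{y'}(\cdot,y)$. So $(c-r)_{y''}$ vanishes there too, and the minimum value $q(x)$ is independent of $y''$.

The contact set is therefore a manifold $H$ of dimension $n+m-k>m\ge n$, which projects submersively to $X$. Apply Lemma \ref{ore} to its two projections. Let $\beta_0$ be a smooth compactly supported probability density on $H$ which is positive on the support of $\beta$. For small $\epsilon$, the measures $\beta_0\pm\epsilon\beta$ are distinct minimizers for the same admissible pair, a contradiction.

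{\em Step 2: concave potentials.} Given distinct points $x_i$ and affine functions $a_i$, define $q(x)=a_i(x)-\Lambda|x-x_i|^2$ on small disjoint closed balls $B_i$ about the $x_i$. Take $\Lambda$ so large that $c(\cdot,y)-q$ is uniformly convex on each ball, for every $y$. Let $\rho_i(y)$ be its minimum on $B_i$, attained at $T_i(y)$, and let $r=\min_i\rho_i$. Then $(T_i(y),y)$ is in the contact set whenever $\rho_i(y)=r(y)$. If $c_x(x_i,y)=Da_i$, then $T_i(y)=x_i$, both $T_i$ and $\rho_i$ are smooth near $y$, and
\begin{equation}\label{T}
\ker DT_i(y)=\ker c_{xy}(x_i,y),\qquad D\rho_i(y)=c_y(x_i,y).
\end{equation}

Let $m=n$. By Step 1, for some $x_0$ the image of $c_x(x_0,\cdot):Y\to\R^n$ has interior, and so contains a regular value. This value has at least two preimages, since the degree modulo two is zero. Take it as $Da_0$ and use a single ball. Then $T_0$ has two local inverses near $x_0$. Splitting a density equally between them gives a minimizer which lies on no graph. (Once Step 1 is known, this case also follows from \cite[Theorem 1.1]{MR}.) From now on $m>n$.

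{\em Step 3: links.} For $v\in\R^n$ put
$$
\Theta_{x,v}(y)=\big(c_x(x,y),\,c_{xx}(x,y)[v,v]\big)\in\R^{n+1}.
$$
One of these maps is a submersion at some point. If not, then near a point where $c_{xy}$ has rank $n$, the matrix $c_{xx}$ would be a smooth function of $(x,c_x)$. Since $m>n$, there are nearby points $y\ne\tilde y$ with $c_x(x,y)=c_x(x,\tilde y)$. Uniqueness for ordinary differential equations along rays would propagate this equality to a ball, contradicting (\ref{sep}).

Say that $y$ {\em links} $x_0$ and $x_1$ if $\big(c_x(x_i,\cdot),\,c(x_1,\cdot)-c(x_0,\cdot)\big)$ is a submersion at $y$ for both $i=0,1$. Suppose $\Theta_{x,v}$ is a submersion at $\bar y$, and let $\alpha$ be a smooth curve with $\alpha(0)=x$ and $\alpha'(0)=v$. Then every $y$ near $\bar y$ links $\alpha(s)$ and $\alpha(\tilde s)$, for all small $s\neq\tilde s$. Indeed,
$$
\frac{c(\alpha(\tilde s),\cdot)-c(\alpha(s),\cdot)-(\tilde s-s)\,c_x(\alpha(s),\cdot)\alpha'(s)}{(\tilde s-s)^2/2}
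\ \longrightarrow\ c_{xx}(x,\cdot)[v,v]+c_x(x,\cdot)\alpha''(0)
$$
in $C^1$ as $s,\tilde s\to0$.

A {\em chain} of length $N$ (compare \cite{MR}) consists of distinct points $x_0,\dots,x_N$ and functions $c_j=c(\cdot,y_j)-r_j$, $1\le j\le N$, with $r_j\in\R$, such that:
\begin{itemize}
\item $y_j$ links $x_{j-1}$ and $x_j$;
\item $\min_jc_j(x_i)$ is attained exactly for $j\in\{i,i+1\}\cap[1,N]$;
\item $dc_i(x_i)=dc_{i+1}(x_i)$ for $0<i<N$.
\end{itemize}
Given a chain, apply Step 2 with $a_i$ the $1$-jet of a minimal $c_j$ at $x_i$. If the balls are small, then $\rho_{j-1}(y_j)=\rho_j(y_j)=r_j<\rho_i(y_j)$ for all other $i$. By (\ref{T}), near $y_j$ the set $H_j=\{\rho_{j-1}=\rho_j\}$ is a hypersurface on which $T_{j-1}$ and $T_j$ are submersions. For $y\in H_j$, both $(T_{j-1}(y),y)$ and $(T_j(y),y)$ lie in the contact set.

{\em Step 4: $m\le n+1$.} Any link is a chain of length one. If $m\ge n+2$, then $\dim H_1>n$, so Lemma \ref{ore} applies to $T_0,T_1$ on $H_1$. With $\beta_0$ chosen as in Step 1, the two measures
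$$
\tfrac12(T_0\times id)_\#(\beta_0\pm\epsilon\beta)+\tfrac12(T_1\times id)_\#(\beta_0\mp\epsilon\beta)
$$
are distinct minimizers for the same admissible pair. Hence $m=n+1$.

{\em Step 5: a contact of order exactly three.} By Step 3 and the degree argument of Step 2, some $\Theta_{x,v}$ is a local diffeomorphism at two points $y^+\ne y^-$ with the same image. For nearby $(x,v,y)$, with $y$ near $y^+$, let $z=z(x,v,y)$ be the solution near $y^-$ of $\Theta_{x,v}(z)=\Theta_{x,v}(y)$. With $h=c(\cdot,z)-c(\cdot,y)$, this equation reads
\begin{equation}\label{match}
dh(x)=0,\qquad D^2h(x)[v,v]=0 .
\end{equation}
We claim that for some $(x,v,y)$, either $D^2h(x)v\ne0$ or $D^3h(x)[v,v,v]\ne0$. Suppose not. Differentiating (\ref{match}) in $v$ gives $\partial_vz=0$. The forms $D^2h(x)[v,v]$ and $D^3h(x)[v,v,v]$ then vanish for an open set of $v$ with $h$ fixed, so $D^2h(x)=0$ and $D^3h(x)=0$. Differentiating (\ref{match}) in $x$ now gives $\partial_xz=0$. Thus $dh$ vanishes on a ball, contradicting (\ref{sep}).

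Rename the points $y,z$ given by the claim as $y^+,y^-$. Along $\alpha(s)=x+sv+s^2a$ we have $(h\circ\alpha)''(0)=0$ and
$$
(h\circ\alpha)'''(0)=D^3h(x)[v,v,v]+6D^2h(x)[v,a].
$$
Choose $a$ to make this non-zero. Exchanging $y^\pm$ if necessary, it equals $24\kappa$ with $\kappa>0$.

{\em Step 6: long chains.} Put $s_j=(-1)^jj$ and $G_j(s)=(s-s_{j-1})^2(s-s_j)^2$. Then $G_j(s_i)\ge0$, with equality exactly when $j\in\{i,i+1\}$. Since $s_{j-1}+s_j=(-1)^j$, the difference $G_{j+1}-G_j$ is a cubic with a double zero at $s_j$ and third derivative $24(-1)^j$.

Fix $N$. For small $t>0$ let $x_j=\alpha(ts_j)$, $y_1=y^-$ and $r_1=0$. Define $y_{j+1}$ and $r_{j+1}$ recursively by asking that $c_{j+1}-c_j$ vanish to first order at $x_j$, and that
$$
\big((c_{j+1}-c_j)\circ\alpha\big)''(ts_j)=\kappa t\,(G_{j+1}-G_j)''(s_j).
$$
At $s=0$, the map $y\mapsto\big(c_x(\alpha(s),y),\,\partial_s^2c(\alpha(s),y)\big)$ is a local diffeomorphism at $y^\pm$, with the same value at both. So these equations have solutions such that, as $t\to0$, $y_j\to y^+$ for even $j$ and $y_j\to y^-$ for odd $j$. Taylor expansion about $ts_j$ gives
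$$
t^{-3}(c_{j+1}-c_j)(\alpha(ts))\longrightarrow\kappa\,(G_{j+1}-G_j)(s).
$$
Summing, $t^{-3}(c_j-c_k)(x_i)\to\kappa(G_j-G_k)(s_i)$ for all $i,j,k$. Together with Step 3, this shows that for small $t$ we have a chain of length $N$.

Now $\dim H_j=n$, so $T_{j-1}$ and $T_j$ are local diffeomorphisms on $H_j$. Each $\xi_0$ near $x_0$ therefore starts a path $\xi_0,\eta_1,\xi_1,\dots,\eta_N,\xi_N$ in the contact set, defined by $\eta_j\in H_j$, $T_{j-1}(\eta_j)=\xi_{j-1}$ and $T_j(\eta_j)=\xi_j$. The path never immediately retraces an edge. Choose $\xi_0$ uniformly from a small ball, and then one of the $2N$ edges uniformly. The law $\gamma$ of this edge is optimal, and its marginals are admissible.

If $\gamma$ vanishes outside a numbered limb system, then almost every path lies in that system. Each edge of the system joins consecutive levels $I_k$ and $I_{k-1}$, and each point has at most one neighbour on a lower level. A path which does not retrace its edges can therefore only descend and then ascend. Since ours has $2N$ edges, the system has at least $N$ limbs.
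\end{proof}

\section{Uniqueness on manifolds of arbitrary topology}

We can now answer the question with which we began. Say that a cost {\em needs at most $N$ limbs} if, for every absolutely continuous $\mu$ and every $\nu$, the minimizer of (\ref{MK}) is unique and vanishes outside a numbered limb system with at most $N$ limbs. In this language, the theorem of Ahmad, Kim and McCann says that subtwisted costs need at most two limbs. Let $N(X,Y)$ be the least $N$ achieved by a cost in $C^\infty(X\times Y)$, and let $N(X,Y)=\infty$ if there is none.

\begin{theorem}[Dimension alone determines the number of limbs]\label{main}
Let $X$ and $Y$ be closed connected smooth manifolds of positive dimension. Then
$$
N(X,Y)=\begin{cases}1&\mbox{if }\dim Y<\dim X,\\ 2&\mbox{if }\dim Y=\dim X,\\ \infty&\mbox{if }\dim Y>\dim X.\end{cases}
$$
If $\dim Y\ge\dim X+2$, then for every smooth cost some admissible pair has more than one minimizer.
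\end{theorem}

\begin{proof}
The lower bounds and the last assertion follow from Theorem \ref{lower}. For the upper bounds, let $m=\dim Y\le n=\dim X$. Triangulate $Y$, and enlarge its vertex set $V$ by unused vertices if it has fewer than $n+2$. Lemma \ref{smooth} gives a smooth injection $\Psi:Y\to K\subset\R^V$. Its image lies in the $(n-1)$-skeleton when $m<n$.

Take $\Sigma$ and $f_v$ from Theorem \ref{exist}. Radial projection turns $\Sigma$ into a smooth triangulation of $S^n$. Compose the map of Lemma \ref{collapse} with the map which Lemma \ref{smooth} provides for this triangulation. We obtain $\Phi:X\to\Sigma$, whose barycentric coordinates are smooth. On an open set $X_0$ of full measure, $\Phi$ is an injective local diffeomorphism into the cells. The cost
$$
c(x,y)=\sum_{v\in V}\Psi_v(y)\,f_v(\Phi(x))
$$
is therefore $C^\infty$.

Let $(\mu,\nu)$ be admissible. Then $\Phi_\#\mu$ is absolutely continuous. The map $\Phi\times\Psi$ is a homeomorphism of $X_0\times Y$ onto the Borel set $\Phi(X_0)\times\Psi(Y)$. So it induces a cost-preserving bijection from $\Gamma(\mu,\nu)$ to $\Gamma(\Phi_\#\mu,\Psi_\#\nu)$, and it pulls limbs back to limbs. Theorem \ref{criterion} now gives uniqueness with two limbs, and with one if $m<n$.
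\end{proof}

Surfaces illustrate where the work lies. If $X$ is any closed surface and $Y$ is orientable, one may collapse $X$ onto $S^2$ by Lemma \ref{collapse}, embed $Y$ in $\R^3$, and use the squared distance. In this case two limbs already follow by combining the ideas of \cite{AKM} and \cite{MR}. If $Y$ is the Klein bottle or the projective plane, it does not embed in $\R^3$, and no subtwisted cost exists even for $X=S^2$. Theorem \ref{main} nevertheless supplies a smooth cost with all the consequences of subtwist stated in \cite[Theorem 4.1]{AKM}.

The measures $\nu$ in our obstructions for $\dim Y>\dim X$ live on hypersurfaces. So when $\dim Y\ge\dim X+2$, the restriction on $\nu$ in \cite[Proposition 2.6]{MR} cannot be removed by any choice of smooth cost.

Two questions are left open. When $\dim Y=\dim X+1$, we have excluded a bound on the number of limbs, but not uniqueness with unboundedly many. Also, our costs degenerate to infinite order along null sets, and we do not know whether the topology of $X$ or $Y$ affects the answer for real-analytic costs.

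\end{document}
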